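# Linear and nonlinear worst cases for iterations of W-mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the residuals of iterations of $W$-mappings generated by one nonexpansive mapping with a fixed point in a Hilbert space. We construct nondecreasing weights such that, for infinitely many $n$, the residual after $n$ iterations is at most $n^{-1}$ for every linear mapping, but at least $n^{-3/4}$ for some nonlinear mapping of $\mathbb R^4$, up to logarithmic factors. This loss has the largest possible exponent. For all nondecreasing weights with first term $1/2$ and zero product, the residual after $O(n\log^3n)$ iterations is at most $O(n^{1/4})$ times the worst linear residual after $n$ iterations. For the iteration $x_{n+1}=W_nx_n$, we prove that no fixed sequence of weights guarantees the rate $o((\log n)/n)$, and that the weights $k/(k+1)$ guarantee $O((\log n)/n)$. All rates count iterations rather than evaluations of the mapping.

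**AMS Subject Classification:** 47H09; 47H10; 47J25.

**Keywords:** nonexpansive mapping, $W$-mapping, asymptotic regularity, lower bound, hybrid steepest descent method

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F(T)$ is the fixed point set of a mapping $T$. Given nonexpansive mappings $T_k:C\to C$ and weights $\mu_k\in(0,1)$, put

$$U_{n,n+1}=I,\qquad U_{n,k}=\mu_kT_kU_{n,k+1}+(1-\mu_k)I,\qquad W_n=U_{n,1}.\tag{1.1}$$

Shimoji and Takahashi [1] studied these mappings and their limit $W$ under the condition $\sup_k\mu_k<1$.

Under the same condition, Onjai-uea et al. [2] considered the hybrid steepest descent scheme

$$x_{n+1}=\varepsilon_n\gamma f(u_n)+\beta_nx_n+((1-\beta_n)I-\varepsilon_nA)P_C(W_nu_n-\lambda_nBW_nu_n).\tag{1.2}$$

Here $u_n$ comes from $x_n$ by a projected step for $B$ and by equilibrium resolvents. Steps 4 and 5 of their proof concern asymptotic regularity, and give no rate.

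How fast a rate can the weights provide? Take $C=H$, $B=0$, zero bifunctions, $\beta_n=\beta$ and $T_k=T$ for all $k$. The conditions $\varepsilon_n\to0$ and $\sum\varepsilon_n=\infty$ allow $\varepsilon_n$ to be arbitrarily small on any finite range. Hence a bound for (1.2) that is uniform in $\{\varepsilon_n\}$ must also hold for

$$x_{n+1}=W_nx_n,\qquad n\ge1,\tag{1.3}$$

with $\mu_1$ replaced by $(1-\beta)\mu_1$.

For averaged mappings, the rate $O(n^{-1/2})$ holds in all normed spaces, by Baillon and Bruck [3] and Cominetti et al. [4]. Bravo and Cominetti [5] proved that the constant of [4] is sharp. For Halpern's iteration in Hilbert spaces, Lieder [6] found the exact rate, of order $1/n$, and Park and Ryu [7] proved its optimality. For both methods, linear mappings already attain the worst order in Hilbert spaces.

For linear $T$, the mapping $W$ is a convex combination of powers of $T$. Dungey [8] showed that such combinations can have the rate $1/n$ when their coefficients decay slowly; see also [9]. These arguments rely on linearity. Recently, Sulaver [10] removed the condition $\sup_k\mu_k<1$ from a viscosity theorem for $W$-mappings and obtained rates under error bounds.

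From now on $T_k=T$ for all $k$, and no error bound is assumed. Call the weights *admissible* if

$$\tfrac12=\mu_1\le\mu_2\le\cdots<1,\qquad \prod_{k=1}^\infty\mu_k=0.$$

For admissible weights, define

$$\rho_n=\sup\|W^{n+1}x-W^nx\|,$$

where the supremum is over all $H$, $C$, nonexpansive $T$ and $x$ with $\operatorname{dist}(x,F(T))\le1$. Let $\rho_n^{\rm lin}$ be the same supremum for $C=H$ and linear $T$. For arbitrary weights, let $R_n$ be the supremum of $\|x_{n+1}-x_n\|$ in (1.3), subject to $\operatorname{dist}(x_1,F(T))\le1$.

In this article we prove three results.

- For one admissible sequence and infinitely many $n$, the ratio $\rho_n/\rho_n^{\rm lin}$ is at least $n^{1/4}$, up to logarithms (Theorem 3.3).
- For every admissible sequence, $\rho_N\le Kn^{1/4}\rho_n^{\rm lin}$ whenever $n\ge6$ and $N\ge Kn\log^3n$, where $K$ is absolute (Theorem 3.4).
- No sequence of weights gives $R_n=o((\log n)/n)$, while $\mu_k=k/(k+1)$ gives $R_n=O((\log n)/n)$ (Theorem 3.5).

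## 2. Preliminaries

We write $a\lesssim b$ if $a\le Kb$ for an absolute constant $K$, and $a\asymp b$ if also $b\lesssim a$. The letter $c$ denotes positive absolute constants. The symbols in (1.2) are now free for other uses. Put

$$q_0=1,\qquad q_k=\mu_1\cdots\mu_k,\qquad p_k=q_k-q_{k+1}.$$

Let $\tau$ be a random variable in $\{0,1,\dots,\infty\}$ with $\mathbb P(\tau\ge k)=q_k$. For an integer $t\ge1$, set

$$Q_t=\mathbb E(\tau\wedge t)=\sum_{k=1}^tq_k,\qquad V_t=\mathbb E(\tau\wedge t)^2=\sum_{k=1}^t(2k-1)q_k.$$

For linear $T$, (1.1) gives $W_m=\mathbb E\,T^{\tau\wedge m}$.

**Lemma 2.1.** [11] *Every nonexpansive mapping from a subset of $\mathbb R^d$ to $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.*

**Lemma 2.2.** [12] *If $T$ is a linear operator on a Hilbert space, $\|T\|\le1$, and $g$ has absolutely summable Taylor coefficients, then $\|g(T)\|\le\max_{|z|=1}|g(z)|$.*

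**Lemma 2.3.** [13] *Let $S_0=0,S_1,\dots$ be the partial sums of independent copies of $\tau$. Then $\mathbb E\,\#\{i\ge0:S_i<t\}\le2t/Q_t$.*

The last lemma follows from Wald's identity, since the increments truncated at $t$ add up to less than $2t$ when the walk first reaches or passes $t$.

## 3. Main results

After a translation, we assume that $T0=0$ and that the starting point lies in the closed unit ball. All points produced by (1.1) then stay in this ball.

For a depth $m$, put $u_k=u_k(x)=U_{m,k+1}x$. Thus $u_0=W_mx$, $u_m=x$, and

$$u_{k-1}=(1-\mu_k)x+\mu_kTu_k.\tag{3.1}$$

We call $k$ the *level*. Two solutions of (3.1) with the same $x$ satisfy

$$\|u_k-u_k'\|\le(q_j/q_k)\|u_j-u_j'\|,\qquad k\le j.\tag{3.2}$$

If $q_k\to0$, it follows that the limits as $m\to\infty$ exist and form the only bounded solution of (3.1). We call this the case $m=\infty$. Finally, put

$$w_k=u_k-x,\qquad r_k=u_k-Tu_k.$$

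**Lemma 3.1.** *For $x,y\in C$ in the unit ball, the following hold.*

(1) *For $k\ge1$, $\ w_k-r_k=w_{k-1}/\mu_k$ and $q_kr_k=q_kw_k-q_{k-1}w_{k-1}$.*

(2) $\displaystyle\sum_{0\le k<m}p_k\|w_k(x)-w_k(y)\|^2\le\|x-y\|^2-\|W_mx-W_my\|^2.$

(3) *If the weights are admissible and $m=\infty$, then $\|r_k\|\le4(1-\mu_k)$ for $k\ge1$, and*

$$\|u_k-u_j\|\le\mu_{k+1}\|u_{k+1}-u_{j+1}\|+\Big(1-\frac{\mu_{k+1}}{\mu_{j+1}}\Big)\|w_j\|,\qquad 0\le k\le j.\tag{3.3}$$

Part (2) is a two-point form of the descent estimate in [10, Theorem 3.1]. Recursions such as (3.3) are in the spirit of [3, 4].

*Proof.* Part (1) restates (3.1).

For (2), put $g_k=\|u_k(x)-u_k(y)\|^2-\|x-y\|^2$. The identity for the squared norm of a convex combination gives

$$g_{k-1}\le\mu_kg_k-(1-\mu_k)\|w_{k-1}(x)-w_{k-1}(y)\|^2.$$

Multiply by $q_{k-1}$ and sum.

Inequality (3.3) follows from

$$u_k-u_j=\mu_{k+1}(Tu_{k+1}-Tu_{j+1})-(1-\mu_{k+1}/\mu_{j+1})w_j.$$

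Since $\|w_k\|\le2\mu_{k+1}$, it gives

$$\|u_{k-1}-u_k\|\le\mu_k\|u_k-u_{k+1}\|+2(\mu_{k+1}-\mu_k).$$

By iteration, $\|u_{k-1}-u_k\|\le2(1-\mu_k)$. Also $\|u_{k-1}-Tu_k\|\le2(1-\mu_k)$, which proves (3). ∎

**Lemma 3.2.** *Let $n\ge6$, $t\ge1$ and $\theta>0$ satisfy $n\theta^2V_t\le1$.*

(1) *If $t=n$, or if $t<n$ and $nq_t\le1$, then $R_n\ge2^{-6}(\theta Q_t-3/n)$.*

(2) *For admissible weights, $\rho_n^{\rm lin}\gtrsim1/n$. If also $nq_t\le1$, then $\rho_n^{\rm lin}\ge2^{-6}(\theta Q_t-3/n)$.*

*Proof.* Let $T$ be multiplication by $e^{i\theta}$ on $\mathbb C$. Then $W_m$ is multiplication by $\zeta_m=\mathbb Ee^{i\theta(\tau\wedge m)}$. At every depth under consideration,

$$|\zeta_m-1-i\theta Q_{m\wedge t}|\le\tfrac12\theta^2V_t+2q_t\mathbf 1_{m>t}\le3/n.$$

Hence $|\zeta_m|\ge1-3/n$, and $|1-\zeta_m|\ge\theta Q_t-3/n$ when $m\ge t$. Since $(1-3/n)^n\ge2^{-6}$, both bounds involving $\theta$ follow.

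For the remaining bound, choose a scalar $T\in[0,1]$ for which $W=n/(n+1)$. ∎

In the next construction, $T$ rotates a small component at the shallow levels and leaves it unchanged at the deep levels. The deep levels therefore fail to damp it. Two further coordinates keep the two kinds of points apart. The device of prescribing an orbit and then extending the mapping is due to Genel and Lindenstrauss [14].

**Theorem 3.3.** *There are an admissible sequence of weights and infinitely many integers $n$ such that*

$$\rho_n^{\rm lin}\lesssim\frac{\log^3n}{n},\qquad\text{while}\qquad\rho_N\gtrsim\Big(\frac nN\Big)^2\frac{N^{-3/4}}{\log^{10}n}\quad\text{for }n\le N\le n^{3/2}.$$

*The second bound is realized by a nonexpansive mapping of $\mathbb R^4$, depending on $N$.*

*Proof.* The proof has four steps.

**Step 1.** We define the weights.

Let $\lambda_1=2$, $\lambda_{j+1}=e^{\lambda_j}$ and $a_0=0$. Put $\mu_k=1-1/\lambda_j$ for $a_{j-1}<k\le a_j$, where $a_j$ is the first index at which $q_{a_j}\le1/(\lambda_j\lambda_{j+1})$. These weights are admissible. Moreover,

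$$q_{a_j}\asymp\frac1{\lambda_j\lambda_{j+1}},\qquad a_j\lesssim\lambda_j^2,\qquad\sum_{k\ge1}q_k\le\sum_j\lambda_jq_{a_{j-1}}<\infty.$$

Fix a large $j$. Write $\Lambda=\lambda_j$, $\lambda=e^\Lambda$, $a=a_j$, $a'=a_{j+1}$ and $Q=Q_{a'}$. Then

$$a\lesssim\Lambda^2,\qquad q_a\asymp\frac1{\lambda\Lambda},\qquad q_{a'}\le e^{-\lambda},\qquad Q\asymp1,\qquad V_{a'}\lesssim a+q_a\lambda^2\lesssim\frac\lambda\Lambda.\tag{3.4}$$

Put $n=\lceil\lambda\Lambda^3\rceil$, so that $\Lambda\asymp\log n$. Define

$$\varphi_k(z)=q_k^{-1}\sum_{i\ge0}p_{k+i}z^i.$$

These functions satisfy $\varphi_{k-1}(z)=1-\mu_k+\mu_kz\varphi_k(z)$.

**Step 2.** We prove the linear bound.

Let $z=e^{i\theta}$ with $|\theta|\le\pi$. If $|\theta|\le1/\lambda$, then

$$|1-\varphi_0(z)|\le|\theta|Q+2q_{a'}\lesssim1/\lambda.$$

If $|\theta|>1/\lambda$, then

$$|1-(1-1/\lambda)z|^2=\lambda^{-2}+4(1-1/\lambda)\sin^2(\theta/2)\ge(1+c)\lambda^{-2}.$$

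Summing the geometric terms with $a\le k<a'$ gives

$$|\varphi_0(z)|\le1-q_a+\frac{q_a}{\lambda|1-(1-1/\lambda)z|}+2q_{a'}\le1-\frac c{\lambda\Lambda}.$$

In this case $|\varphi_0(z)|^n\le e^{-c\Lambda^2}\lesssim1/\lambda$. Lemma 2.2, applied to $(1-\varphi_0)\varphi_0^n$, yields $\rho_n^{\rm lin}\lesssim1/\lambda$, as required.

**Step 3.** We separate shallow levels from deep levels in $\mathbb R^2$.

Fix $N\in[n,n^{3/2}]$, and put $\kappa=1/N$ and $\epsilon=\lambda/N$. For $s\in\{\kappa,2\kappa\}$, (3.4) gives $\varphi_0(1-s)=1-sQ+O(\kappa\epsilon/\Lambda)$. Since $z\varphi_1(z)=2\varphi_0(z)-1$,

$$\begin{aligned}\log\varphi_0(1-s)&=-sQ+O(\kappa\epsilon/\Lambda),\\ \log\varphi_1(1-s)&=-s(2Q-1)+O(\kappa\epsilon/\Lambda).\end{aligned}\tag{3.5}$$

Consequently,

$$\gamma:=\frac{\log\varphi_0(1-2\kappa)}{\log\varphi_0(1-\kappa)}=2+O(\epsilon/\Lambda).$$

Let $S=\operatorname{diag}(1-\kappa,1-2\kappa)$. For $0\le m\le N$ and $k\ge0$, define

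$$X_m=\varphi_0(S)^m(1,1),\qquad X_{m,k}=\varphi_k(S)X_m.$$

The function $J(\xi_1,\xi_2)=\log\xi_2-\gamma\log\xi_1$ vanishes at every $X_m$. Thus $J_k=J(X_{m,k})$ does not depend on $m$. By (3.5), $J_1=O(\kappa\epsilon/\Lambda)=o(\epsilon^2)$ as $j\to\infty$.

We claim that $J_k\ge c_0\epsilon^2$ for every $k\ge a$, with an absolute $c_0>0$. Put $\eta_i=(1-\mu_i)/\mu_i$. For $0<z<1$, summation by parts gives

$$\frac1{\varphi_k(z)}-1=\frac{1-z}{\bar\eta(z)},\qquad\bar\eta(z)=\frac{\sum_{i>k}\eta_iq_iz^i}{\sum_{i>k}q_iz^i}.$$

The sequence $\eta_i$ is nonincreasing, and $\eta_i\le1/(\lambda-1)$ for $i>a$. The function $\bar\eta$ is also nonincreasing, because $z\bar\eta'(z)$ is the covariance of $\eta_i$ and $i$ under weights proportional to $q_iz^i$.

Therefore $\xi=1/\varphi_k(1-\kappa)-1$ satisfies $\xi\ge\epsilon/2$ and $1/\varphi_k(1-2\kappa)\le1+2\xi$. It follows that

$$J_k\ge\log\Big(1+\frac{\xi^2}{1+2\xi}\Big)-|\gamma-2|\log(1+\xi)\ge\big(c\min\{\xi,1\}-O(\epsilon/\Lambda)\big)\log(1+\xi).$$

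This proves the claim for large $j$.

Fewer than $a$ of the numbers $J_1,J_2,\dots$ lie below $c_0\epsilon^2$. Hence $(c_0\epsilon^2/2,c_0\epsilon^2)$ contains an open interval of length $c_0\epsilon^2/(2a)$ that contains none of them. Let $\mathcal A$ be the set of $k\ge1$ for which $J_k$ lies below this interval. Then

$$1\in\mathcal A\subset\{1,\dots,a-1\}.$$

By (3.5), both coordinates of $X_m$ are at least $c$. For $k<a$ we have $\varphi_k\ge1-\mu_{k+1}\ge1/\Lambda$ on $[0,1]$. Thus $\|\nabla J\|\lesssim\Lambda$ on a disc of radius $c/\Lambda$ about each $X_{m,k}$ with $k\in\mathcal A$. We conclude that

$$\|X_{m,k}-X_{m',k'}\|\ge d:=c\epsilon^2\Lambda^{-3}\tag{3.6}$$

whenever $m,m'\le N$, $k\in\mathcal A$, and $k'\ge1$ is outside $\mathcal A$.

**Step 4.** We construct $T$ on $\mathbb R^2\times\mathbb C$.

Put $\omega=1/(a\sqrt N)$, and define $A>0$ by $2\omega A^2=\kappa d^2$. For large $j$, $A\le1$. Let $\sigma_k=e^{i\omega}$ for $k\in\mathcal A$, and $\sigma_k=1$ otherwise. Define

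$$Y_k=1\quad(k\ge a),\qquad Y_{k-1}=1-\mu_k+\mu_k\sigma_kY_k\quad(k\ge1).$$

Then $|Y_k|\le1$. Put $y_m=AY_0^m$, and prescribe

$$T0=0,\qquad T(X_{m,k},Y_ky_m)=(SX_{m,k},\sigma_kY_ky_m),\qquad0\le m\le N,\ k\ge1.$$

This prescription does not increase distances to the origin, or distances between points with the same $\sigma_k$. Consider two points with different $\sigma_k$. By (3.6), the squared distance of their first components decreases by at least $\kappa d^2$. For their second components,

$$|e^{i\omega}y-y'|^2-|y-y'|^2\le2\omega A^2=\kappa d^2.$$

So $T$ is well defined and nonexpansive. Extend it to $\mathbb R^4$ by Lemma 2.1.

The points $(X_{m,k},Y_ky_m)$, $k\ge0$, form a bounded solution of (3.1) for $x_m=(X_m,y_m)$. Hence $W^mx_0=x_m$ for $m\le N$, and the second component of $Wx_N$ is $Y_0y_N$.

Now $Y_0=\mathbb Ee^{i\omega\nu}$, where $\nu=\#\{k\in\mathcal A:k\le\tau\}$. We have $0\le\nu<a$ and $\mathbb P(\nu\ge1)=1/2$. Therefore $|Y_0|\ge1-1/(2N)$ and $\operatorname{Im}Y_0\gtrsim\omega$. It follows that

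$$\|W^{N+1}x_0-W^Nx_0\|\ge A|Y_0|^N|1-Y_0|\gtrsim d\sqrt{\kappa\omega}\gtrsim\epsilon^2\Lambda^{-4}N^{-3/4}.$$

Here $\epsilon\asymp\Lambda^{-3}n/N$ and $\|x_0\|\le2$. Rescaling by $1/2$ completes the proof. ∎

**Theorem 3.4.** *There is an absolute constant $K$ such that, for all admissible weights and all $n\ge6$,*

$$\rho_N\le Kn^{1/4}\rho_n^{\rm lin}\qquad\text{whenever }N\ge Kn\log^3n.$$

*The exponent $1/4$ cannot be lowered, even if $\log^3n$ is replaced by any higher power of $\log n$.*

*Proof.* The last assertion follows from Theorem 3.3. For the first, let $b$ be the least index with $q_b\le1/n$. Then $q_b\ge1/(2n)$. Put

$$h=1-\mu_b,\qquad\delta=1/n+hQ_b,\qquad x_j=W^jx_0.$$

**Step 1.** We show that $\delta\lesssim n(\rho_n^{\rm lin})^2$.

For $j\le k\le b$ we have $q_k\le q_j(1-h)^{k-j}$. Thus

$$V_b\le2\sum_{j=1}^b\sum_{k=j}^bq_k\le2Q_b/h.$$

Apply Lemma 3.2(2) with $t=b$ and $\theta^2=h/(2nQ_b)$. Its two bounds together give $1/n+\sqrt{hQ_b/n}\lesssim\rho_n^{\rm lin}$, which is the claim.

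**Step 2.** We show that the orbit is almost Fejér monotone with respect to the deep levels.

Let $z=u_k(y)$ with $k\ge b$. By Lemma 3.1(3), $\|z-Tz\|\le4h$. Hence

$$\|u_{i-1}(x)-z\|\le(1-\mu_i)\|x-z\|+\mu_i\big(\|u_i(x)-z\|+4h\big).$$

Applying this for $i=1,\dots,b$ gives $\|Wx-z\|\le\|x-z\|+4\delta$. Both distances are at most $2$, so

$$\|Wx-z\|^2-\|x-z\|^2\le16\delta.\tag{3.7}$$

The left side is affine in $z$. Therefore (3.7) also holds for $z=x_j+g_j$, where

$$g_j=q_b^{-1}\sum_{k\ge b}p_kw_k(x_j),\qquad\|g_j\|\le2.$$

Summing it over $x=x_j,\dots,x_{j+k-1}$ yields

$$\|x_{j+k}-x_j\|^2\le2\langle x_{j+k}-x_j,g_j\rangle+16k\delta.\tag{3.8}$$

Also, Jensen's inequality and Lemma 3.1(2) give

$$q_b\sum_{j\ge m}\|g_{j+k}-g_j\|^2\le\|x_{m+k}-x_m\|^2.\tag{3.9}$$

**Step 3.** We bound the chords of the orbit.

Choose a power of two $M\asymp n\log^2n$ with $M\ge32n(\log_2M)^2$. Set

$$\Gamma_m=\max\{\|x_{m+k}-x_m\|^2/k:\ k=1,2,4,\dots,M\}.$$

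This sequence is nonincreasing, and $\Gamma_0\le4$. Fix $m$, and let $\operatorname{av}$ denote the average over $m\le j<m+M$. Put

$$c_k=k^{-1}\operatorname{av}\langle x_{j+k}-x_j,g_j\rangle.$$

We compare consecutive dyadic lags, as in the classical proof of Marchaud's inequality. For a power of two $k<M$, write $d_j=x_{j+k}-x_j$. Then

$$2k(c_k-c_{2k})=\operatorname{av}\langle d_{j+k},g_{j+k}-g_j\rangle+\operatorname{av}\big(\langle d_j,g_j\rangle-\langle d_{j+k},g_{j+k}\rangle\big).$$

By (3.9), the first term is at most $k\Gamma_m/\sqrt{Mq_b}$. The second telescopes and is at most $4k\sqrt{k\Gamma_m}/M$. Since $c_M\le4/M$, summation over the dyadic lags gives

$$c_k\le\tfrac18\Gamma_m+5\sqrt{\Gamma_m/M}+4/M.$$

Average (3.8), and use that $\|x_{j+k}-x_j\|$ is nonincreasing in $j$. We obtain

$$\Gamma_{m+M}\le\tfrac12\Gamma_m+108/M+16\delta.$$

As $\delta\ge1/n\ge1/M$, we have $\Gamma_m\lesssim\delta$ after $O(M\log n)$ iterations.

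**Step 4.** We pass from chords to single steps.

Put $e_j=x_{j+1}-x_j=w_0(x_j)$. The term $k=0$ of Lemma 3.1(2) gives

$$\sum_{j\ge m}\|e_{j+1}-e_j\|^2\le2\|e_m\|^2.$$

Take root mean squares over $m\le j<m+M$ in the identity

$$ke_j=x_{j+k}-x_j-\sum_{i=0}^{k-1}(e_{j+i}-e_j).\tag{3.10}$$

For a power of two $k\in(\sqrt M/4,\sqrt M/2]$, and once $\Gamma_m\lesssim\delta$, this gives

$$\|e_{m+M}\|\le\sqrt{\Gamma_m/k}+\frac k{\sqrt{2M}}\|e_m\|\le\tfrac12\|e_m\|+O(\sqrt\delta\,n^{-1/4}).$$

After another $O(M\log n)$ iterations, $\|e_m\|\lesssim\sqrt\delta\,n^{-1/4}$. Step 1 completes the proof. ∎

We now return to (1.3). By Theorem 3.3, a good linear rate does not by itself give a good nonlinear rate, so part (2) below is proved directly for nonlinear mappings.

**Theorem 3.5.**

(1) *For every sequence of weights in $(0,1)$,*

$$\limsup_{n\to\infty}\frac{nR_n}{\log n}>0.$$

(2) *If $\mu_k=k/(k+1)$, then $R_n\lesssim(\log n)/n$ for $n\ge3$. The same bound holds for $\|x_n-Tx_n\|$ in (1.3), whenever $\operatorname{dist}(x_1,F(T))\le1$.*

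*Proof.* Step 1 proves (1), and Steps 2–5 prove (2).

**Step 1.** We show that $nR_n=o(\log n)$ is impossible.

Suppose it holds. Lemma 3.2(1), with $n=t$ and $\theta=(tV_t)^{-1/2}$, gives

$$Q_t\sqrt{t/V_t}=o(\log t).\tag{3.11}$$

Since $V_t\le tQ_t$, we get $Q_t=o(\log^2t)$.

We also have $tQ_t/V_t=o(\log t)$. When $V_t>t$, this follows from (3.11). When $V_t\le t$, apply Lemma 3.2(1) with $\theta=1/t$ and $n=\lfloor t^2/V_t\rfloor$. Here $t\le n\le t^2/q_1$ and $nq_t\le nV_t/t^2\le1$.

Thus $2^{-j}V_{2^j}\ge12Q_{2^j}/j$ for all $j$ from some $j_0$ on. On the other hand, the formula for $V_t$ gives $\sum_{j\le J}2^{-j}V_{2^j}\le4Q_{2^J}$. Hence $Z_J=\sum_{j=j_0}^JQ_{2^j}/j$ satisfies

$$Q_{2^J}\ge3Z_J,\qquad Z_J\ge(1+3/J)Z_{J-1}.$$

So $Q_{2^J}$ grows at least as fast as a positive multiple of $J^3$. This contradicts $Q_t=o(\log^2t)$.

**Step 2.** We bound $w_b$ at depth $\infty$.

From now on $q_k=1/(k+1)$ and $p_k=1/((k+1)(k+2))$. Fix $x$, and put $G_b=\|w_b\|/(b+1)$. Thus $G_0=\|Wx-x\|$. Inequality (3.3) becomes

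$$\|u_k-u_{k+b}\|\le\mu_{k+1}\|u_{k+1}-u_{k+b+1}\|+\frac b{k+2}G_{k+b}.$$

Iterating from $k=0$, we obtain

$$G_b\le\frac{G_0}{b+1}+\frac b{b+1}\mathbb EG_{b+\tau}.\tag{3.12}$$

Since $G_b\le2/(b+1)$, the sequence attains its maximum. At a maximizing index, (3.12) shows that this maximum is $G_0$. In particular,

$$\|x-Tx\|\le\|x-Tu_1\|+\|w_1\|\le4\|Wx-x\|.\tag{3.13}$$

Let $1\le b\le N$. Iterate (3.12) along the walk $b+S_i$ until it reaches or passes $N$. This gives

$$G_b\le\frac2N+G_0\,\mathbb E\sum_{i:\,b+S_i<N}\frac1{b+S_i+1}.$$

By Lemma 2.3, each range $2^lb\le b+S_i<2^{l+1}b$ contributes $O(1/\log(2b))$ to the expectation. Therefore

$$G_b\lesssim\frac1N+G_0\frac{\log(2N/b)}{\log(2b)}.\tag{3.14}$$

**Step 3.** We transfer these estimates to (1.3).

For $n\ge3$, put

$$e_n=x_{n+1}-x_n,\qquad v_n=\|e_n\|+\frac{\log n}n.$$

Let $w_k^n$ and $r_k^n$ be the quantities belonging to $x_n$ at depth $n$. Thus $w_0^n=e_n$.

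By (3.2), $\|Wx_n-x_n\|\lesssim v_n$. Hence (3.13) gives $\|x_n-Tx_n\|\lesssim v_n$, and so also $\|x_{n+1}-Tx_{n+1}\|\lesssim v_n$.

By (3.2) again, increasing the depth from $n$ to $n+1$ changes $u_k(x_{n+1})$ by $O((k+1)v_n/n)$. For $k=0$, this gives

$$e_{n+1}=W_nx_{n+1}-W_nx_n+O(v_n/n),\qquad v_{n+1}\le(1+O(1/n))v_n.\tag{3.15}$$

Fix a large $N$ and put $v=v_N$. Then $v_n\lesssim v$ for $N\le n\le4N+1$. Sum Lemma 3.1(2), at depth $n$, for the pairs $x_{n+1},x_n$. The right sides telescope up to errors $O(v^2/N)$ each. Each change of depth on the left costs

$$O\Big(\sum_{k<N}p_k(k+1)^2v^2/N^2\Big)=O(v^2/N).$$

Consequently,

$$\sum_{n=N}^{4N}\sum_{k<N}p_k\|w_k^{n+1}-w_k^n\|^2\lesssim v^2.\tag{3.16}$$

Let $N^{1/8}\le t\le N/16$ and $L=t/\log N$. We claim that

$$\|w_k^n\|\lesssim\Omega:=Lv\log(N/t),\qquad k\le8t,\quad N\le n\le4N.\tag{3.17}$$

Passing to depth $\infty$ costs $O((k+1)/N)$, and $1/N\le v/\log N$. For $k\ge\sqrt t$, the claim therefore follows from (3.14). For $k<\sqrt t$, that estimate gives $O(\sqrt t\,v\log N)=O(\Omega)$.

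**Step 4.** We compare different levels at different times.

By (3.16), there are integers $\ell\in[t,2t]$ and $b\in[4t,8t]$ such that

$$\sum_{n=N}^{4N}\|w_k^{n+1}-w_k^n\|^2\lesssim tv^2,\qquad k\in\{\ell,b\}.$$

Note that $Q_\ell\asymp\log N$ and $Q_b-Q_\ell\asymp1$. Define

$$F_n=q_\ell w_\ell^n,\qquad F_n'=\frac{Q_\ell}{Q_b-Q_\ell}\big(q_bw_b^n-q_\ell w_\ell^n\big).$$

For $N\le n\le4N$, these vectors have norm $O(v\log(N/t))$. Moreover,

$$\sum_{n=N}^{4N}\big(\|F_{n+1}-F_n\|^2+\|F_{n+1}'-F_n'\|^2\big)\lesssim tv^2/L^2.\tag{3.18}$$

Let $n,m\in[N,4N]$ and $1\le k\le\ell<k'\le b$. Write $w,r$ for $w_k^n,r_k^n$, and $w',r'$ for $w_{k'}^m,r_{k'}^m$. Nonexpansiveness of $T$ at $x_n+w$ and $x_m+w'$ gives

$$\begin{aligned}2\langle x_n-x_m,r'-r\rangle\le{}&\big(\|w\|^2-\|w-r\|^2\big)+\big(\|w'\|^2-\|w'-r'\|^2\big)\\&-2\langle r,w'\rangle-2\langle w-r,r'\rangle.\end{aligned}$$

Multiply by $q_kq_{k'}/(Q_b-Q_\ell)$ and sum over $k$ and $k'$. By Lemma 3.1(1), the sums of $q_kr_k$ telescope, and

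$$q_k\big(\|w_k\|^2-\|w_k-r_k\|^2\big)\le q_k\|w_k\|^2-q_{k-1}\|w_{k-1}\|^2.$$

By (3.17), the right side of the summed inequality is at most $O(\Omega^2/L+v\Omega)$. We obtain

$$\langle e_n,x_n-x_m\rangle\le\langle F_n-F_m',x_n-x_m\rangle+O\big(Lv^2\log^2(N/t)\big).\tag{3.19}$$

**Step 5.** We show that $v_{4N}\le v_N/8+O((\log N)/N)$.

Let $\operatorname{av}$ denote the average over $2N\le n<3N$, and put

$$\Phi(k)=\operatorname{av}\|x_n-x_{n-k}\|^2.$$

Fix $\sigma\in(0,1/16)$, to be chosen below. Let $D$ be a power of two with $N^{9/20}\le D\le\sigma N/\log N$. Put

$$s=\frac{D\log N}N,\qquad t=Ns^{3/2}.$$

Then $N^{1/8}\le t\le N/16$ and $L=Ds^{1/2}$. The error in (3.19) is $O(Dv^2s^{1/4})$.

By (3.18), shifting the index of $F_n$ or $F_n'$ by at most $2D$ changes it, in root mean square, by

$$O\big(Dv\sqrt{t/N}/L\big)=O(vs^{1/4}).$$

Put $P=\operatorname{av}\langle F_n-F_n',e_n\rangle$. For $|k|\le2D$, write $x_n-x_{n-k}$ as a signed sum of $|k|$ increments. In each term, shift the indices of $F$ and $F'$ to that of the increment. Then shift the averaging window back, at a cost $O((D/N)v^2\log(1/s))$ per term. This gives

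$$\operatorname{av}\langle F_n-F_{n-k}',x_n-x_{n-k}\rangle=kP+O(Dv^2s^{1/4}).$$

Next, average the identity

$$\|x_{n+1}-x_{n-k}\|^2-\|x_n-x_{n-k}\|^2=2\langle e_n,x_n-x_{n-k}\rangle+\|e_n\|^2$$

and use (3.19). The window error $O(D^2v^2/N)$, the last term, and $|P|$ are all $O(Dv^2s^{1/4})$. Hence

$$\Phi(k+1)-\Phi(k)\le(2k+1)P+O(Dv^2s^{1/4}),\qquad-2D\le k<2D.$$

Summing over $0\le k<D$ and over $-2D\le k<0$, respectively, gives

$$\frac{\Phi(D)}{D^2}\le P+O(v^2s^{1/4}),\qquad P\le\frac{\Phi(-2D)}{4D^2}+O(v^2s^{1/4}).$$

Since $\Phi(-2D)=\Phi(2D)+O(D^3v^2/N)$, it follows that

$$\frac{\Phi(D)}{D^2}\le\frac{\Phi(2D)}{(2D)^2}+O(v^2s^{1/4}).$$

Sum over the permitted values of $D$. The errors form a geometric series, and $\Phi\le4$. For the least permitted value $D_0\asymp N^{9/20}$, we obtain

$$\frac{\Phi(D_0)}{D_0^2}\lesssim\Big(\frac{\log N}{\sigma N}\Big)^2+\sigma^{1/4}v^2.$$

Compare $x_n-x_{n-D_0}$ with $D_0e_n$ as in (3.10). The term $k=0$ of (3.16) gives

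$$\operatorname{av}\|e_n\|^2\lesssim\frac{\Phi(D_0)}{D_0^2}+\frac{D_0^2v^2}N.$$

By (3.15), $v_{4N}\lesssim v_n$ for $2N\le n<3N$. Therefore

$$v_{4N}\lesssim(\sigma^{1/8}+N^{-1/20})v_N+\frac{\log N}{\sigma N}.$$

A small absolute $\sigma$ now proves the claim of this step for all $N$ beyond an absolute $N_0$.

Thus $Nv_N/\log N$ is bounded along $N=4^jN_0$, and (3.15) covers the intermediate indices. Since $\|x_n-Tx_n\|\lesssim v_n$, both assertions of (2) follow. ∎

**Corollary 3.6.** *If $\sup_k\mu_k<1$, as assumed in [1, 2], then $\liminf_n\sqrt n\,R_n>0$. Hence this assumption must be dropped to reach the rate in Theorem 3.5(2).*

*Proof.* Here $V_n$ is bounded and $Q_n\ge\mu_1$. Apply Lemma 3.2(1) with $t=n$ and $\theta=(nV_n)^{-1/2}$. ∎

**Corollary 3.7.** *For the weights and the large integers $n$ of Theorem 3.3, both estimates of that theorem remain true when the finite mapping $W_n$ is iterated in place of $W$.*

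*Proof.* In the notation of that proof, $a'\gtrsim\lambda^2$, so $n<a'$. Thus $q_n\le e^{-n/\lambda}\le e^{-\Lambda^3}$. By (3.2), the orbits of $W$ and $W_n$ differ by $O(n^{3/2}q_n)=o(n^{-2})$ over the relevant range. ∎

**Remark 3.8.** The upper bounds concern $W$-mappings generated by one mapping. They do not extend to arbitrary families: if $T_k=I$ for $k\ge2$, then $W$ is an ordinary averaged mapping, whatever the later weights are. They also give no gain in evaluations over Halpern's iteration, since $W_n$ uses $n$ evaluations of $T$. Finally, Theorem 3.4 allows the nonlinear iteration a logarithmic power of extra time. We have not determined the largest ratio $\rho_n/\rho_n^{\rm lin}$ at the same index $n$.
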